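\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Scalar Proof of Stability Conditions for Spreading Processes over Aggregated-Markovian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In this paper, we give a short proof of the conditions of Ogura and Preciado for almost sure exponential stability of the linearized SIS model, over networks whose links switch according to independent irreducible aggregated Markov processes. The original proof rests on a matrix Chernoff inequality and, through it, on Lieb's concavity theorem. We show that scalar inequalities suffice. We divide each link between its two endpoints using explicit deterministic weights, so that the growth rate of the infection is bounded by the largest of $n$ weighted degrees. Each degree is a sum of independent real random variables, and its moment generating function yields the original constants. The proof covers directed and undirected networks in continuous time and undirected aperiodic networks in discrete time. For homogeneous rates, we also restore a factor that is missing from the original formula for the decay rate.
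\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{D}{eciding} whether an infection dies out is a basic problem in the study of contact networks. For a static network, the largest eigenvalue of the adjacency matrix gives a sufficient condition \cite{GMT,VOK}. Ogura and Preciado \cite{OP} extended this condition to networks whose links appear and disappear according to independent aggregated Markov processes. Their thresholds involve an eigenvalue of the time-averaged network, with a correction that depends on the variances of the links.

The proof in \cite{OP} has three steps. Stability criteria for Markov jump linear systems \cite{FL,BCD} reduce the problem to the expected largest eigenvalue of a random matrix. The matrix Chernoff inequality of Chung and Radcliffe \cite{CR} bounds the upper tail of this eigenvalue. A truncation then converts the tail bound into a bound on the mean. The difficulty lies in the second step, because the exponential of a sum of matrices does not factor. The inequality in \cite{CR}, like those of Tropp \cite{T12}, overcomes this through Lieb's concavity theorem \cite{Lieb}, and the recent survey \cite{T26} takes the same route. Oliveira \cite{Ol} uses the Golden--Thompson inequality instead. Counting closed walks gives sharper asymptotic estimates when the maximum expected degree is large \cite{LP}, whereas the thresholds in \cite{OP} are explicit for every network size.

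There is also an older scalar approach. Chung, Lu, and Vu \cite{CLV} bounded the largest eigenvalue of a random graph with given expected degrees by weighted row sums, and applied a scalar concentration inequality to each row. For a general mean matrix with Perron vector $u$, the natural weight of the link $\{i,j\}$ in row $i$ is $u_j/u_i$. It gives each row the correct mean, but it multiplies the variance of the link by $(u_j/u_i)^2$, which can be arbitrarily large.

In this paper, we remove this obstacle. The two weights of a link need not be ratios of the entries of a vector: it is enough that their product be at least one. This form of the Schur test is known, for example, from the subnormal labelings of Lu and Man \cite{LM}. Our contribution is a choice of weights (Lemma~\ref{lem:split}) that meets the product constraint and obeys a Bennett-type estimate \cite{Ben} whose error term does not depend on $u_j/u_i$. It replaces both the matrix inequality and the truncation. The first step of \cite{OP} is kept, and we prove it directly. Apart from calculus and elementary linear algebra, we use only the Perron--Frobenius theorem and the ergodic theorem for finite Markov processes. For independent links, our intermediate eigenvalue bound (Proposition~\ref{prop:main}) can also be deduced from the matrix Laplace transform method \cite{T12,T26}, so what we offer as new is its proof.

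Section~\ref{sec:pre} describes the model, Section~\ref{sec:res} states the stability conditions, and Section~\ref{sec:pf} proves them.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Notation}\label{sec:not}

As in \cite{OP}, we write $\eta(M)$ for the largest real part of an eigenvalue of $M$, and $\mu(M)=\eta(M+M^\top)/2$. The norm is Euclidean. Inequalities and the function $\sgn$ act entry by entry.

Suppose that $M$ is symmetric with nonnegative off-diagonal entries. Then $\eta(M)$ is the maximum of $x^\top Mx$ over nonnegative unit vectors, so it is nondecreasing in the entries of $M$. It equals $\norm{M}$ if $M\ge0$. The Perron--Frobenius theorem, applied to each irreducible block of $M$, gives a vector $u$ with positive entries such that
\begin{equation}\label{eq:perron}
Mu\le\eta(M)u .
\end{equation}

Let $\phi(a)=e^a-1-a$. Its power series shows that
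\begin{equation}\label{eq:phi}
\phi(\varepsilon a)\le\varepsilon^2\phi(a)\qquad(0\le\varepsilon\le1,\ a\ge0).
\end{equation}
For a network with $n\ge2$ nodes and for $b,d>0$, the thresholds in \cite{OP} use the function
\[
\kappa_{b,d}(s)=n\,e^{s/b}\Bigl(1+\frac{bs}{d}\Bigr)^{-(bs+d)/b^2},\qquad s\ge0,
\]
which decreases strictly from $n$ to $0$. With $\alpha=b^{-1}\log(1+bs/d)$, it reads
\begin{equation}\label{eq:kappa}
\kappa_{b,d}(s)=n\exp\bigl(-\alpha s+d\,\phi(\alpha b)/b^2\bigr).
\end{equation}

\subsection{Aggregated-Markovian Networks}

Let $A(t)$ be the adjacency matrix at time $t$, with zero diagonal. A \emph{link} $\ell$ is a pair of distinct nodes $i,j$, and its state is $\sigma_\ell(t)=A_{ij}(t)\in\{0,1\}$. In an \emph{aggregated-Markovian arc-independent} (AMAI) network, the pairs are ordered. In an \emph{aggregated-Markovian edge-independent} (AMEI) network, they are unordered and $A(t)$ is symmetric. In both cases $\sigma_\ell=g_\ell(\theta_\ell)$, where the $g_\ell$ are $\{0,1\}$-valued functions and the $\theta_\ell$ are independent time-homogeneous Markov processes with finite state spaces.

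We always assume that every $\theta_\ell$ is irreducible and, in discrete time, aperiodic. Define
\[
\bar A_{ij}=q_\ell=\lim_{t\to\infty}\Pr(\sigma_\ell(t)=1).
\]
We also assume that $0<q_\ell<1$ for some $\ell$. Otherwise the network is static, and the function $\kappa$ in the thresholds is undefined.

By the ergodic theorem \cite[Theorems 1.10.2 and 3.8.1]{Nor}, the time average of a function of an irreducible finite Markov process converges almost surely to its stationary mean, from every initial state. The joint process $(\theta_\ell)_\ell$ is irreducible, since all transition probabilities of each factor are positive at large times. Its stationary law is the product law. Hence, for every real function $f$, almost surely,
\begin{equation}\label{eq:ergodic}
\lim_{T\to\infty}\frac1T\int_0^T f(\sigma(t))\,dt=E[f(h)],
\end{equation}
where $h=(h_\ell)$ consists of independent Bernoulli variables with means $q_\ell$. In discrete time, a sum replaces the integral.

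\subsection{Problem Statement}

Let $B=\diag(\beta_1,\dots,\beta_n)$ and $D=\diag(\delta_1,\dots,\delta_n)$ contain the positive infection and recovery rates, and let $\bar\beta=\max_i\beta_i$. The linearized SIS models are
\begin{align*}
\Sigma&:\ \dot p(t)=(BA(t)-D)p(t),\\
\Sigma_d&:\ p(k+1)=(BA(k)+I-D)p(k).
\end{align*}
In $\Sigma_d$ the $\delta_i$ are probabilities, so $\delta_i\le1$. This is implicit in \cite{OP}, whose proof uses $I-D\ge0$.

For either model, define the growth exponent
\[
\chi=\limsup_{t\to\infty}t^{-1}\log\norm{p(t)}.
\]
We write $\chi\le c$ if this inequality holds almost surely for all initial values of $p$ and of the $\theta_\ell$. For $\gamma>0$, the disease-free equilibrium is \emph{almost surely exponentially stable with decay rate at least $\gamma$} if $\chi\le-\gamma$. We then say that the model is \emph{stable with rate $\gamma$}. The problem is to bound $\chi$ in terms of $\bar A$, $B$, and $D$.

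\section{Stability of Spreading Processes}\label{sec:res}

In this section, we first state a bound on $\chi$ and then the four threshold theorems of \cite{OP}, which follow from it. Theorem numbers in \cite{OP} refer to the arXiv version.

\subsection{Bound on the Growth Exponent}

Write $V_{ij}=\bar A_{ij}(1-\bar A_{ij})$. For AMAI networks, let
\begin{align*}
\lambda_1&=\mu(B\bar A-D),\qquad m_1=\mu(B\sgn\bar A-D),\\
\Delta_1&=\max_i\sum_j(\beta_i^2V_{ij}+\beta_j^2V_{ji}),\qquad z_1=\kappa_{\bar\beta,\Delta_1}^{-1}(1).
\end{align*}
For AMEI networks, let
\begin{align*}
\lambda_2&=\eta(B\bar A-D),\qquad m_2=\eta(B\sgn\bar A-D),\\
\Delta_2&=\max_i\sum_j\beta_i\beta_jV_{ij},\qquad z_2=\kappa_{\bar\beta,\Delta_2}^{-1}(1).
\end{align*}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:pre}, the following bounds hold.
\begin{enumerate}
\item For $\Sigma$ over an AMAI network,
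\[\chi\le\min\{\lambda_1+z_1/2,\ m_1\}.\]
\item For $\Sigma$ over an AMEI network,
\[\chi\le\min\{\lambda_2+z_2,\ m_2\}.\]
\item For $\Sigma_d$ over an AMEI network,
\[\chi\le\log\bigl(1+\min\{\lambda_2+z_2,\ m_2\}\bigr).\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Subsection~\ref{sec:pfmain}.
\end{IEEEproof}

\subsection{Continuous-Time Thresholds}

Each condition below contains a parameter $s$. In \cite{OP}, the right-hand side of the condition is maximized over a bounded interval of admissible $s$, and the rate is evaluated at the maximizer $s^*$. We allow every admissible $s$, so the original form is the case $s=s^*$.

\begin{theorem}[{\cite[Theorem 3.2]{OP}}]\label{thm:arc}
Consider an irreducible AMAI network. Let $\kappa=\kappa_{\bar\beta,\Delta_1}$ and $c_1=m_1-z_1/2$. If $s>z_1$ and
\[
\lambda_1<-\frac{s+2c_1\kappa(s)}{2(1-\kappa(s))},
\]
then $\Sigma$ is stable with rate $-\lambda_1(1-\kappa(s))-s/2-c_1\kappa(s)$.
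\end{theorem}

\begin{theorem}[{\cite[Theorem 3.4]{OP}}]\label{thm:edge}
Consider an irreducible AMEI network. Let $\kappa=\kappa_{\bar\beta,\Delta_2}$ and $c_2=m_2-z_2$. If $s>z_2$ and
\[
\lambda_2<-\frac{s+c_2\kappa(s)}{1-\kappa(s)},
\]
then $\Sigma$ is stable with rate $-\lambda_2(1-\kappa(s))-s-c_2\kappa(s)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.5]{OP}, rate corrected}]\label{thm:hom}
Consider an irreducible AMEI network with $B=\beta I$ and $D=\delta I$. Let $\Delta_3=\max_i\sum_jV_{ij}$, $\kappa=\kappa_{1,\Delta_3}$, $z_3=\kappa^{-1}(1)$, $\lambda_3=\eta(\bar A)$, $m_3=\eta(\sgn\bar A)$, and $c_3=m_3-z_3$. For $s>z_3$, define
\[
\xi(s)=\frac{1-(\beta/\delta)(s+c_3\kappa(s))}{1-\kappa(s)}.
\]
If $\beta/\delta<\xi(s)/\lambda_3$, then $\Sigma$ is stable with rate
\begin{equation}\label{eq:homrate}
\beta\bigl[\delta/\beta-\lambda_3-s-(c_3-\lambda_3)\kappa(s)\bigr].
\end{equation}
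Moreover, $\beta/\delta\ge1/m_3$ implies $\sup_{s>z_3}\xi(s)<1$.
\end{theorem}

These three theorems are proved in Subsection~\ref{sec:pfthr}.

\begin{remark}
The rate printed in \cite[Theorem 3.5]{OP} is the bracket in \eqref{eq:homrate} alone. The factor $\beta$ cannot be omitted. If $\beta$ and $\delta$ tend to zero with their ratio fixed, the hypothesis and the bracket do not change. However, the decay rate is at most $\delta$, because nonnegative solutions satisfy $\dot p_i\ge-\delta p_i$.
\end{remark}

\subsection{Discrete-Time Threshold}

\begin{theorem}[{\cite[Theorem 3.10]{OP}}]\label{thm:disc}
Consider an irreducible and aperiodic AMEI network in discrete time, with all $\delta_i\le1$. Let $\kappa=\kappa_{\bar\beta,\Delta_2}$, $\lambda_4=1+\lambda_2$, and $m_4=1+m_2$. If $s\ge0$ and
\[
\lambda_4<(\lambda_4/m_4)^{\kappa(s)}-s,
\]
then $\Sigma_d$ is stable with rate
\[
-\log(\lambda_4+s)-\kappa(s)\log(m_4/\lambda_4).
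\]
\end{theorem}

\begin{IEEEproof}
See Subsection~\ref{sec:pfthr}.
\end{IEEEproof}

\section{Proofs of Main Results}\label{sec:pf}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

We start with one link, which has strength $a$ and is present with probability $q$. Its endpoints will receive the weights $y(r)$ and $y(1/r)$, where $r$ is the ratio of their entries in a Perron vector.

\begin{lemma}\label{lem:split}
Let $a>0$ and $q\in[0,1]$. There is a positive function $y$ such that, for all $r>0$,
\begin{gather}
y(r)\,y(1/r)\ge a^2,\label{eq:prod}\\
\log\bigl(1-q+qe^{y(r)}\bigr)\le qar+q(1-q)\phi(a).\label{eq:mgf}
\end{gather}
\end{lemma}

\begin{IEEEproof}
If $q=1$, take $y(r)=ar$. Otherwise, let $\varepsilon=1-q$, $\tau=\varepsilon a$, and
\[
y(r)=\varepsilon^{-1}\log(e^\tau-\tau+\tau r).
\]
By convexity, $1-q+qe^v\ge e^{qv}$. Thus the derivative of $v\mapsto\log(1-q+qe^v)$ is at most $qe^{\varepsilon v}$. Integrating from $0$ to $y(r)$ bounds the left-hand side of \eqref{eq:mgf} by
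\[
\frac q\varepsilon\bigl(e^{\varepsilon y(r)}-1\bigr)=qar+\frac q\varepsilon\,\phi(\varepsilon a),
\]
and \eqref{eq:mgf} follows from \eqref{eq:phi}.

For \eqref{eq:prod}, put $c=\tau/\sinh\tau\in(0,1)$, $\rho=1-c+cr$, and $\tilde\rho=1-c+c/r$. Then $\rho\tilde\rho\ge1$, since $r+1/r\ge2$. On $[0,\tau]$, the functions
\[
F(v)=\cosh v+\rho\sinh v,\qquad G(v)=\cosh v+\tilde\rho\sinh v
\]
increase from $1$ to $e^{\varepsilon y(r)}$ and $e^{\varepsilon y(1/r)}$, respectively. They satisfy $F'G'-FG=\rho\tilde\rho-1\ge0$. By the Cauchy--Schwarz inequality,
\begin{align*}
\varepsilon^2y(r)\,y(1/r)&=\int_0^\tau\frac{F'}{F}\,dv\int_0^\tau\frac{G'}{G}\,dv\\
&\ge\biggl(\int_0^\tau\sqrt{\frac{F'G'}{FG}}\,dv\biggr)^2\ge\tau^2,
\end{align*}
which is \eqref{eq:prod}.
\end{IEEEproof}

Now consider finitely many links, possibly with repeated pairs of endpoints. If $\ell$ has endpoints $i\ne j$, let $S_\ell$ be the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. We write $\ell\ni i$ when $i$ is an endpoint of $\ell$. Given a real diagonal matrix $C$ and strengths $w_\ell\in(0,b]$, define
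\[
M(h)=C+\sum_\ell h_\ell w_\ell S_\ell .
\]

\begin{proposition}\label{prop:main}
Let the $h_\ell$ be Bernoulli variables with means $q_\ell$, and let $d>0$. Suppose that, for each node $i$, the variables $(h_\ell)_{\ell\ni i}$ are independent and $\sum_{\ell\ni i}w_\ell^2q_\ell(1-q_\ell)\le d$. Then
\[
E[\eta(M(h))]\le\min\bigl\{\eta(M(q))+\kappa_{b,d}^{-1}(1),\ \eta(M(\sgn q))\bigr\}.
\]
\end{proposition}

\begin{IEEEproof}
The second bound holds because $h\le\sgn q$ almost surely. For the first, let $\lambda=\eta(M(q))$, $z=\kappa_{b,d}^{-1}(1)$, and $\alpha=b^{-1}\log(1+bz/d)>0$. By \eqref{eq:perron}, there is a positive vector $u$ with $M(q)u\le\lambda u$.

For each link $\ell$ with endpoints $i,j$, apply Lemma~\ref{lem:split} with $a=\alpha w_\ell$ and $q=q_\ell$. Set $y_{\ell i}=y(u_j/u_i)$ and $y_{\ell j}=y(u_i/u_j)$, and define the weighted degrees
\[
R_i=\alpha C_{ii}+\sum_{\ell\ni i}h_\ell\,y_{\ell i}.
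\]
By \eqref{eq:prod}, every $x\in\mathbb R^n$ satisfies $2\alpha w_\ell x_ix_j\le y_{\ell i}x_i^2+y_{\ell j}x_j^2$. Summing over the links that are present gives $\alpha\,x^\top M(h)x\le\sum_iR_ix_i^2$, and hence
\[
\alpha\,\eta(M(h))\le\max_iR_i .
\]
The weights are deterministic, so the terms of $R_i$ are independent. By \eqref{eq:mgf} and \eqref{eq:phi},
\begin{align*}
\log E[e^{R_i}]&\le\alpha\frac{(M(q)u)_i}{u_i}+\sum_{\ell\ni i}q_\ell(1-q_\ell)\phi(\alpha w_\ell)\\
&\le\alpha\lambda+d\,\phi(\alpha b)/b^2 .
\end{align*}
Jensen's inequality and \eqref{eq:kappa} now give
\[
e^{\alpha E[\eta(M(h))]}\le\sum_{i=1}^nE[e^{R_i}]\le e^{\alpha(\lambda+z)}\kappa_{b,d}(z)=e^{\alpha(\lambda+z)},
\]
as required.
\end{IEEEproof}

It remains to pass to the dynamics. We use the standard matrix-measure argument \cite{FL,BCD} and the symmetrizations in \cite{OP}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
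In each case we apply Proposition~\ref{prop:main} with $b=\bar\beta$.

1) Take $C=-2D$, $d=\Delta_1$, and $w_\ell=\beta_i$ for the link whose state is $A_{ij}$. Then $M(\sigma)=(BA-D)+(BA-D)^\top$, so
\[
\tfrac{d}{dt}\norm p^2=p^\top M(\sigma(t))p\le\eta(M(\sigma(t)))\norm p^2 .
\]
Integration and \eqref{eq:ergodic} give $2\chi\le E[\eta(M(h))]$. The claim follows because $\eta(M(q))=2\lambda_1$ and $\eta(M(\sgn q))=2m_1$.

2) Take $C=-D$, $d=\Delta_2$, and $w_{\{i,j\}}=\sqrt{\beta_i\beta_j}$. Then $M(\sigma)=B^{-1/2}(BA-D)B^{1/2}$. By the same similarity, $\eta(M(q))=\lambda_2$ and $\eta(M(\sgn q))=m_2$. The vector $x=B^{-1/2}p$ has the same growth exponent as $p$ and satisfies $\dot x=M(\sigma(t))x$. Thus $\frac{d}{dt}\norm x^2\le2\eta(M(\sigma(t)))\norm x^2$, and \eqref{eq:ergodic} gives $\chi\le E[\eta(M(h))]$.

3) With $M$ and $x$ as in case 2, we have $x(k+1)=(I+M(\sigma(k)))x(k)$. This matrix is symmetric and nonnegative, so its norm is $1+\eta(M(\sigma(k)))$. By the inequality of arithmetic and geometric means,
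\[
\norm{x(T)}\le\norm{x(0)}\Bigl(1+\frac1T\sum_{k=0}^{T-1}\eta(M(\sigma(k)))\Bigr)^{T}.
\]
Hence $\chi\le\log(1+E[\eta(M(h))])$ by \eqref{eq:ergodic}.
\end{IEEEproof}

\subsection{Proofs of the Threshold Theorems}\label{sec:pfthr}

In each theorem, the threshold condition says exactly that the stated rate is positive. It therefore suffices to bound $\chi$ by the negative of that rate.

\begin{IEEEproof}[Proof of Theorems~\ref{thm:arc} and~\ref{thm:edge}]
Suppose that $\chi\le\min\{\lambda+z,m\}$. For $K\in[0,1]$ and $v>z$, averaging the two bounds gives
\begin{equation}\label{eq:avg}
\begin{aligned}
\chi&\le(1-K)(\lambda+z)+Km\\
&<(1-K)\lambda+v+K(m-z).
\end{aligned}
\end{equation}
Take $K=\kappa(s)\in(0,1)$. By Theorem~\ref{thm:main}, we may use $(\lambda,m,z,v)=(\lambda_1,m_1,z_1/2,s/2)$ for Theorem~\ref{thm:arc} and $(\lambda_2,m_2,z_2,s)$ for Theorem~\ref{thm:edge}.
\end{IEEEproof}

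\begin{IEEEproof}[Proof of Theorem~\ref{thm:hom}]
Here $\Delta_2=\beta^2\Delta_3$ and $\kappa_{\beta,\Delta_2}(\beta s)=\kappa(s)$. Hence $z_2=\beta z_3$, $\lambda_2=\beta\lambda_3-\delta$, and $c_2=\beta c_3-\delta$. The rate in Theorem~\ref{thm:edge}, evaluated at $\beta s$, is therefore \eqref{eq:homrate}. If $(\beta/\delta)m_3\ge1$, then for all $s>z_3$,
\[
\xi(s)\le1-\frac\beta\delta\cdot\frac{s-z_3\kappa(s)}{1-\kappa(s)}\le1-\frac\beta\delta z_3 ,
\]
which proves the last assertion.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:disc}]
The matrix $I+M(q)$ in case 3 above is symmetric, nonnegative, and nonzero, so $0<\lambda_4\le m_4$. If $s\ge z_2$, Theorem~\ref{thm:main} gives $\chi\le\log(\lambda_4+s)$. If $s<z_2$, then $\kappa(s)>1$, and the same theorem gives $\chi\le\log\lambda_4+\log(m_4/\lambda_4)$. In both cases,
\[
\chi\le\log(\lambda_4+s)+\kappa(s)\log(m_4/\lambda_4),
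\]
as required.
\end{IEEEproof}

\section{Conclusion and Discussion}

We have derived the stability conditions of \cite{OP} from a scalar lemma about a single link. The lemma reduces the random eigenvalue to $n$ weighted degrees, so that no matrix exponential or trace inequality is needed. The resulting bound, Theorem~\ref{thm:main}, requires no optimization over $s$. By \eqref{eq:avg}, its continuous-time decay rates are strictly larger than those in Theorems~\ref{thm:arc} and~\ref{thm:edge}.

The proof also shows how little independence is needed. Proposition~\ref{prop:main} assumes it only among the links at a common node. Therefore Theorem~\ref{thm:main} remains true when the whole network is a function of one irreducible finite Markov process, provided that the links at each node are independent under the stationary law and $\bar A$ denotes the stationary mean. An example is a population whose members switch independently between two rooms, at the same rate in both directions, and are in contact when they share a room. The links at each node are then independent in the stationary state, although the three links of a triangle are not.

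Our argument relies on the nonnegativity of the link strengths and controls only the largest eigenvalue from above. It does not reprove matrix concentration inequalities for general summands, which the stability conditions do not require.

\end{document}
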